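# Limits of Social Teaching: Polarized vs. Infallible Advisers in Gaussian Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, asymptotically, the largest factor by which incorrect prior beliefs can reduce the Bayes risk of the last agent in sequential binary hypothesis testing. The model is that of Rhim and Goyal. Each of $N$ agents observes the state in independent Gaussian noise of variance $\sigma^2$, sees all earlier decisions, and interprets them as if everyone shared her belief. The true prior and the costs are fixed. No choice of beliefs beats the risk that the last agent could reach, with the same update rule, if her advisers never erred. For every fixed $N\ge3$, this lower bound is attained asymptotically as $\sigma\to0$. It is attained only by polarized advisers: each hypothesis must have an adviser who is nearly certain of it. When $N$ grows as $\sigma\to0$, the bound remains attainable if $\limsup\sigma^2\log N<\gamma^*$ and is unattainable if $\liminf\sigma^2\log N>\gamma^*$. The constant $\gamma^*\in(10^{-4},1/8]$ is given by a variational formula. With equal costs and equally likely hypotheses, the best reduction factor for three agents tends to $128/39$ as $\sigma\to0$, and the best factor over all noise levels is $(2+2\sqrt{2\gamma^*}+o(1))N$ as $N\to\infty$.

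## I. Introduction

Suppose that several agents choose between two hypotheses one after another. Each has a private signal and hears the earlier choices, and only the last choice counts. The earlier agents then act as advisers to the last one.

Rhim and Goyal [1] found that the last agent can benefit when the agents hold incorrect prior probabilities, an effect they called *social teaching*. Their analysis of two agents, and their computations for two and three agents in Gaussian noise of unit variance, display a pattern. The best advisers are *open minded*: their beliefs lie between the true prior and the balanced prior, at which the two errors have equal weight. At the balanced prior itself, correct beliefs are best. Seo, Raman, Rhim, Goyal, and Varshney [2] developed the two-agent theory further. The improvement in their example is small, from a Bayes risk of $0.2214$ to $0.2186$.

The underlying model of social learning comes from [3]–[5]. Its speed under correct priors is studied in [6] and [7]. Learning can become faster when agents underestimate the quality of one another's signals [8], and [9] limits what a planner can do through disclosure and transfers. These works keep a common prior and fix the signal distribution. For incorrect priors in a star network, [10] shows that identical beliefs give the best risk exponent as the network grows.

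We ask how large the benefit of social teaching can be in the Gaussian model of [1]. Let $G(N,\sigma)$ be the last agent's risk under correct beliefs divided by the infimum of her risk over all beliefs. We prove the following for any fixed prior and costs.

- The risk with infallible advisers is a lower bound for all $N$ and $\sigma$. For fixed $N\ge3$ it is asymptotically attained as $\sigma\to0$, and we compute the limit of $G$ (Theorems 4 and 6).
- In this limit, attaining the bound requires advisers with opposite, extreme beliefs. Open-minded advisers miss it by at least a factor $1/x_N$, where $x_N$ is explicit and $1/x_N\sim N/2$ (Theorem 7). Thus the pattern of [1] fails for $N\ge3$ and small $\sigma$, even at the balanced prior.
- When $N$ grows as $\sigma\to0$, attainability has a sharp threshold at $\sigma^2\log N=\gamma^*$ (Theorem 9). This gives the asymptotics of $\sup_\sigma G(N,\sigma)$ and of $\log\sup_N G(N,\sigma)$ (Theorem 10).

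To our knowledge, neither the growth of the gain with $N$ nor the optimality of polarized beliefs was known in this model.

Section II explains the mechanism, and Section III states the model. Section IV studies the belief update and proves the lower bound. Sections V and VI treat fixed and growing $N$. Section VII concludes, and the longer proofs are in the appendix.

## II. Background

Biased advice can be valuable to a rational listener [11], and opposed advocates can be preferable to a neutral investigator [12]. Identical sensors may also need different thresholds [13]. In the present model, however, agents have the same costs, acquire no information by choice, and are unaware of one another's biases.

The mechanism is as follows. With strong signals and correct beliefs, the last agent errs in two main ways. In a *wrong herd*, all agents are wrong. In a *lone dissent*, all advisers are right and she overrules them. The two events have the same exponential order, but wrong herds carry most of the risk. Even perfect advice cannot remove lone dissent, so the most one can hope for is to remove wrong herds.

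The first agent's error exponent is a convex function of her bias. A bias toward 0 therefore gains more against a wrong herd on 1 than it loses against a wrong herd on 0. An opposite bias for the second agent cancels the first-order imbalance and uses up only $8/9$ of the second-order gain. Both wrong herds then become exponentially rarer than lone dissent.

We borrow several tools. The monotonicity of the Gaussian update is from [2], and the overturning principle is from [5]. Tracking the belief along a herd and splitting histories into runs follow [6]. Comparing an agent with one who sees only her predecessor follows [7] and [14]. We prove the versions we need, since our estimates must be uniform in the noise level.

## III. Problem Description

The state $H\in\{0,1\}$ satisfies $\mathbb P(H=0)=p_0\in(0,1)$. Agent $n$ observes the decisions $\hat H_1,\dots,\hat H_{n-1}$ and the signal $Y_n=H+\sigma Z_n$, where the $Z_n$ are independent standard Gaussians, independent of $H$. She believes that $H=0$ has prior probability $q_n\in(0,1)$ and that all her predecessors hold this belief too. She applies Bayes' rule on that assumption and minimizes her perceived risk. A false alarm costs $c_{10}>0$ and a missed detection costs $c_{01}>0$. As in [1], the first two agents are Alexis and Blake, and the last is Norah.

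Write $\mathbb P_i$ for probability given $H=i$, and put
$$w_0=\frac{c_{10}p_0}{c_{10}p_0+c_{01}(1-p_0)},\qquad w_1=1-w_0,\qquad w=\min\{w_0,w_1\},\qquad \theta=\log\frac{w_1}{w_0}.$$
These quantities are fixed throughout. The prior is *balanced* if $\theta=0$. We describe a belief by its *stance*
$$s_n=\sigma^2\log\frac{c_{01}(1-q_n)}{c_{10}q_n}.$$
The correct belief has stance $\sigma^2\theta$, and an open-minded adviser has stance between $0$ and $\sigma^2\theta$. Up to a constant factor, Norah's Bayes risk is
$$R_N(s)=w_0\mathbb P_0(\hat H_N=1)+w_1\mathbb P_1(\hat H_N=0).$$
Define
$$R_N^{\rm true}=R_N(\sigma^2\theta,\dots,\sigma^2\theta),\qquad R_N^*=\inf_{s\in\mathbb R^N}R_N(s),\qquad G(N,\sigma)=R_N^{\rm true}/R_N^*.$$

For a binary string $h$, $\mathbb P_i(h)$ is the probability that the decisions begin with $h$. The string $1^n$ consists of $n$ ones, and $F^n$ denotes the $n$th iterate of a map $F$. The standard Gaussian density, distribution function, and tail are $\phi$, $\Phi$, and $Q$. We write $A\sim B$ if $A/B\to1$, and $y_+=\max\{y,0\}$.

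## IV. Belief Update and a Lower Bound

### A. One Decision

An agent with updated stance $v$ decides 1 exactly when $Y_n>\frac12-v$. Put
$$a(v)=Q\Big(\frac{1/2-v}{\sigma}\Big),\qquad J(v)=-\sigma^2\log a(v).$$
She errs with probability $a(v)$ under $H=0$ and $a(-v)$ under $H=1$. Observing a decision 1 changes a stance $v$ to
$$F(v)=v+\sigma^2\log\frac{1-a(-v)}{a(v)}=v+J(v)-J(v+1),\tag{1}$$
and observing a 0 changes it to $-F(-v)$. The model has a *mirror symmetry*: exchange the labels 0 and 1 and negate all stances.

The small-noise limits of $J$ and $F$ are
$$I(v)=\tfrac12\big(\tfrac12-v\big)_+^2,\qquad f(v)=v+I(v)-I(v+1)=\begin{cases}0,&v\le-\frac12,\\ \frac12(\frac12+v)^2,&|v|\le\frac12,\\ v,&v\ge\frac12.\end{cases}$$

**Lemma 1.** *For every $\sigma$, we have $J'<0$, $0<J''<1$, $0<F'<1$, $|F''|<1$, and $F(v)>\max\{v,0\}$. As $\sigma\to0$, the convergences $J'\to I'$, $F'\to f'$, and $F\to f$ are uniform on $\mathbb R$, and $J\to I$ is uniform on each half-line $[-C,\infty)$.*

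*Proof.* Let $\eta=\phi/Q$. Sampford [15] proved that $0<\eta'<1$. Together with $\eta(y)>y$ and $\eta(0)<1$, this gives
$$y_+<\eta(y)\le y_++1.\tag{2}$$
Since $J'(v)=-\sigma\eta((\frac12-v)/\sigma)$ and $F'(v)=1-\int_v^{v+1}J''$, the derivative bounds follow, as does $F(v)>v$. The likelihood ratio of a signal is $e^{(Y-1/2)/\sigma^2}$, so
$$e^{F(v)/\sigma^2}=\mathbb E_0\big[e^{(Y-1/2+v)/\sigma^2}\,\big|\,Y>\tfrac12-v\big]>1.$$

By (2), $|J'-I'|\le\sigma$. Also $J(\frac12)=\sigma^2\log2$. Thus $J\to I$ and $F\to f$ uniformly on compact sets. The remaining claims follow because $J(v)$, $F(v)$, and $F(v)-v$ are positive and monotone. ∎

Put $u_n=F^{n-1}(0)$. Lemma 1 has two consequences that hold for every initial stance $s$.

**(P1)** If the last $i\ge1$ decisions were all 1, the updated stance exceeds $u_i$. If they were all 0, it is below $-u_i$.

**(P2)** After any $n-1$ decisions, the updated stance lies in $[-F^{n-1}(-s),F^{n-1}(s)]$.

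Define
$$x_1=\tfrac12,\qquad x_{n+1}=x_n-\tfrac12x_n^2,\qquad \kappa_n=\prod_{k=1}^n(1-x_k).$$
Then $f^{n-1}(0)=\frac12-x_n$ is the limit of $u_n$ as $\sigma\to0$, and $(f^n)'(0)=\kappa_n$. We have $x_2=3/8$ and $x_3=39/128$. Since $1/x_{n+1}-1/x_n=1/(2-x_n)$, we also have $x_n\sim2/n$ and $\kappa_n\to0$.

### B. Wrong Herds and Lone Dissent

Let
$$W_n(v)=\prod_{k=1}^na(F^{k-1}(v)),\qquad \ell_n(v)=a(-F^{n-1}(v)).$$
Under $H=0$, $W_n(v)$ is the probability that $n$ agents with initial stance $v$ are all wrong. Under $H=1$, $\ell_n(v)$ is the probability that agent $n$, with initial stance $v$, errs after $n-1$ correct decisions. Abbreviate
$$W_n=W_n(0),\qquad \ell_n=\ell_n(0),\qquad \rho_n=e^{-u_n/\sigma^2}.$$

**Lemma 2.** *We have $W_n(v)\le e^{-(F^n(v)-v)/\sigma^2}$. As $\sigma\to0$, the ratio of the two sides tends to 1 uniformly in $n$ and in $v\ge-\frac14$. In particular, $W_n\sim\rho_{n+1}$ uniformly in $n$.*

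*Proof.* By (1), the ratio equals $\prod_{k\le n}(1-\ell_k(v))$. Bounding the likelihood ratio on $\{Y\le\frac12-u_k\}$ gives
$$\ell_k\le\rho_k(1-a(u_k)).\tag{3}$$
Using (3) twice, for $k\ge2$,
$$\rho_k-\rho_{k+1}=\rho_k\frac{1-a(u_k)-\ell_k}{1-\ell_k}\ge\rho_k(1-a(u_k))(1-\rho_k)\ge(1-\rho_2)\ell_k.$$
By (P1), $\ell_k(v)\le\ell_{k-1}$ for $k\ge2$. Hence
$$\sum_k\ell_k(v)\le a(\tfrac14)+a(0)+\frac{\rho_2}{1-\rho_2}\to0.\qquad∎$$

The next lemma, proved in the appendix, compares the two kinds of error.

**Lemma 3.** *Let $\sigma\to0$.*

*(a) For fixed $n$, $W_n/\ell_n\to(1-x_n)/x_n$.*

*(b) If also $n\to\infty$, at any rate, then $u_n=\frac12+\sqrt{2\sigma^2\log n}+o(1)$. Moreover, for an absolute constant $c>0$,*
$$c\le\frac{W_n/\ell_n}{n\,(1+\sqrt{2\sigma^2\log n})}\le1+o(1).$$
*This ratio tends to 1 if $\sigma n\to\infty$.*

### C. Infallible Advisers

If Norah's advisers were always right and she kept her update rule, her least possible risk would be
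$$L_N=\inf_{v\in\mathbb R}\big[w_0\ell_N(-v)+w_1\ell_N(v)\big].$$

**Theorem 4.** *For all $N\ge2$, $\sigma>0$, and $s\in\mathbb R^N$,*
$$R_N(s)\ge w_0\ell_N(-s_N)+w_1\ell_N(s_N)\ge L_N.$$
*Furthermore, $w\ell_N\le L_N\le\min\{\ell_N,\,w\ell_{N-1}\}$.*

*Proof.* The first claim follows from (P2), conditioning on the advisers' decisions. The function $\ell_N(\cdot)$ is decreasing and one of $\pm v$ is nonpositive, so $L_N\ge w\ell_N$. Taking $v=0$ gives $L_N\le\ell_N$. Finally, $\ell_N(v)\le\ell_{N-1}$ for all $v$, and $\ell_N(v)\to0$ as $v\to\infty$. Letting $v\to\pm\infty$ gives $L_N\le w\ell_{N-1}$. ∎

### D. Exponents of Histories

For a finite or infinite string $h$, define
$$\Gamma(h;s)=\sum_{n:\,h_n=1}I(v_n)+\sum_{n:\,h_n=0}I(1-v_n).$$
Here $v_n$ is obtained from $s_n$ by reading $h_1,\dots,h_{n-1}$ in order, applying $f$ for each 1 and $v\mapsto-f(-v)$ for each 0. For finite $h$, $\Gamma$ is continuous in $s$. By Lemma 1,
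$$-\sigma^2\log\mathbb P_0(h)\to\Gamma(h;s)\quad\text{as }\sigma\to0,\tag{4}$$
uniformly for $s$ in compact sets. Exponents under $H=1$ follow by mirror symmetry.

## V. Optimal Initial Beliefs for a Fixed Number of Agents

In this section $N\ge2$ is fixed and $\sigma\to0$. Since $I(-v)=f(v)$ for $|v|\le\frac12$, we have $-\sigma^2\log\ell_N\to f^N(0)$. We first show that errors after divided advice are negligible near $s=0$.

**Lemma 5.** *There is a neighborhood of $0$ in $\mathbb R^N$, independent of $\sigma$, on which, uniformly,*
$$R_N(s)=w_0\mathbb P_0(1^N)+w_1\mathbb P_1(0^N)+(1+o(1))\big[w_0\ell_N(-s_N)+w_1\ell_N(s_N)\big]+o(\ell_N).$$

*Proof.* Near $s=0$, all advisers are right with probability tending to 1. Thus errors after unanimous advice give the terms other than $o(\ell_N)$. By (4) and continuity, it suffices to show that at $s=0$ every error after divided advice has exponent strictly greater than $f^N(0)$.

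At $s=0$ all agents have the same limiting stance, and it stays in $(-\frac12,\frac12)$. A correct decision adds zero to the exponent, and a wrong one adds a positive amount. Let a history $h$ have exponents $\Gamma_0$ and $\Gamma_1$ under the two hypotheses, and let it lead to stance $v$. Since $f(v)-v=I(v)$ on this interval, $\Gamma_0-\Gamma_1=v$. The number $g=\min\{\Gamma_0,\Gamma_1\}$ is positive exactly when $h$ contains both symbols.

If $v\ge0$, the exponent of $h1$ under $H=0$ is $g+v+I(v)$, and that of $h0$ under $H=1$ is $g+I(-v)$. The case $v<0$ is symmetric. In both cases, the two possible errors have the common exponent
$$E(h)=g+f(|v|)\ge f(g+|v|).$$
The inequality is strict if $g>0$, because $f'\le1$ everywhere and $f'<1$ near $|v|$.

For either one-symbol extension of $h$, the larger of its two exponents is $E(h)$. Induction on the length $n$ therefore gives $g+|v|\ge f^n(0)$ and $E(h)\ge f^{n+1}(0)$. The last inequality is strict if $h$ contains both symbols. Take $n=N-1$. ∎

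Lemmas 1 and 2 give, uniformly for bounded $t$,
$$\ell_N(\sigma^2t)\sim\ell_Ne^{-\kappa_Nt},\qquad W_N(\sigma^2t)\sim W_Ne^{(1-\kappa_N)t}.\tag{5}$$
By (5) and monotonicity, $w_0\ell_N(-v)+w_1\ell_N(v)=O(\ell_N)$ forces $v=O(\sigma^2)$. Minimizing $w_0e^{\kappa_Nt}+w_1e^{-\kappa_Nt}$, at $t=\theta/(2\kappa_N)$, yields
$$L_N\sim2\sqrt{w_0w_1}\,\ell_N.\tag{6}$$

**Theorem 6.** *Fix $N\ge3$. As $\sigma\to0$,*
$$R_N^*\sim L_N,\qquad G(N,\sigma)\to\frac{\cosh\big((\frac12-\kappa_N)\theta\big)}{x_N}.$$
*For every sufficiently small fixed $\tau>0$, the stances*
$$s_1=-3\tau,\qquad s_2=8\tau,\qquad s_n=0\ \ (2<n<N),\qquad s_N=\frac{\sigma^2\theta}{2\kappa_N}$$
*satisfy $R_N(s)\sim L_N$.*

*Proof.* For $|v|\le\frac12$,
$$I(v)=\frac18-\frac v2+\frac{v^2}2,\qquad I(f(v))=\frac9{128}-\frac{3v}{16}-\frac{v^2}{16}+\frac{v^3}4+\frac{v^4}8.\tag{7}$$
Consequently,
$$I(\mp3\tau)+I(f(\pm8\tau))=I(0)+I(f(0))+\tfrac12\tau^2+O(\tau^3).$$
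The other agents' stances tend to zero. Hence both $\mathbb P_0(1^N)$ and $\mathbb P_1(0^N)$ have exponent $f^N(0)+\frac12\tau^2+O(\tau^3)$, and both are $o(\ell_N)$ for small $\tau>0$. Lemma 5, (5), and (6) give $R_N(s)\sim L_N$. Theorem 4 then gives $R_N^*\sim L_N$.

For correct beliefs, Lemma 5 and (5) give
$$R_N^{\rm true}\sim2\sqrt{w_0w_1}\,(W_N+\ell_N)\cosh\big((\tfrac12-\kappa_N)\theta\big).$$
Divide by (6) and apply Lemma 3(a). ∎

Because $\tau$ is fixed, Alexis is exponentially close to certain that $H=0$, and Blake that $H=1$. Each still follows a typical signal. The next theorem shows that such a disagreement is necessary.

**Theorem 7.** *For every $N\ge2$ there is a constant $D$ with the following property. Let $C\ge0$, and let $s$ depend on $\sigma$ along a sequence $\sigma\to0$. Suppose that $s_n\ge-(C+o(1))\sigma$ for all $n<N$, or that $s_n\le(C+o(1))\sigma$ for all $n<N$. Then*
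$$\liminf\frac{R_N(s)}{L_N}\ge1+\Big(\frac1{x_N}-1\Big)e^{-DC^2}.$$

*Proof.* By symmetry, assume the first alternative. Pass to a subsequence attaining the lower limit, which we may assume finite. Then Theorem 4 gives $s_N=O(\sigma^2)$. Also $\mathbb P_0(1^N)=O(\ell_N)=O(W_N)$. With $J_n=J\circ F^{n-1}$, this says that
$$\sum_{n\le N}\big(J_n(s_n)-J_n(0)\big)\ge-O(\sigma^2).\tag{8}$$

Each $J_n$ is decreasing, and $J_n'(0)\to-x_n\kappa_{n-1}<0$, where $\kappa_0=1$. By Lemma 1 there are $b,B,r>0$, depending only on $N$, such that for small $\sigma$
$$-B\le J_n'\le-b\quad\text{and}\quad|J_n''|\le B\quad\text{on }[-r,r].$$
The negative stances contribute at most $NB(C+o(1))\sigma$ to (8). A positive stance $s_n$ contributes at most $-b\min\{s_n,r\}$. Hence $|s_n|\le(NBC/b+o(1))\sigma$ for all $n$.

Taylor's theorem now gives, with $D=N^3B^3/(2b^2)$,
$$\mathbb P_0(1^N)\,\mathbb P_1(0^N)=\exp\Big(-\sigma^{-2}\sum_n\big(J_n(s_n)+J_n(-s_n)\big)\Big)\ge W_N^2e^{-2DC^2-o(1)}.$$
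By Lemma 5 and the arithmetic–geometric mean inequality,
$$R_N(s)\ge(1-o(1))\big(L_N+2\sqrt{w_0w_1}\,W_Ne^{-DC^2}\big).$$
Apply (6) and Lemma 3(a). ∎

For $N\ge3$, it follows that every asymptotically optimal choice of beliefs satisfies
$$\min_{n<N}s_n/\sigma\to-\infty,\qquad\max_{n<N}s_n/\sigma\to+\infty.$$
In particular, one adviser's belief tends to 1 and another's tends to 0.

Open-minded advisers satisfy the hypothesis of Theorem 7 with $C=0$, so they miss the optimum by at least the factor $1/x_N$. A single adviser always satisfies one of the two alternatives with $C=0$, along subsequences. Hence $\liminf R_2^*/L_2\ge8/3$, and the restriction $N\ge3$ in Theorem 6 is needed.

## VI. Many Agents

At the balanced prior, the gain in Theorem 6 is $1/x_N\sim N/2$. We now find how long this growth continues. For a real sequence $s=(s_1,s_2,\dots)$, define
$$\gamma(s)=\min\big\{\Gamma(1^\infty;s),\,\Gamma(1^\infty;-s),\,\Gamma(01^\infty;s),\,\Gamma(01^\infty;-s)\big\}-\tfrac12,\qquad\gamma^*=\sup_s\gamma(s).$$
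The four terms are the exponents of wrong herds that start with Alexis or with Blake. The constant $\gamma^*$ does not depend on the prior or the costs.

**Lemma 8.** *Let $h\in\{1^\infty,01^\infty\}$ and $K\ge2$. For every $s$, the terms of $\Gamma(h;s)$ with $n>K$ sum to at most $x_{K-1}$. The supremum $\gamma^*$ is unchanged if $s$ is required to have finite support. Moreover,*
$$\gamma(s)\le\min\{I(s_1),I(-s_1)\}\le\tfrac18,\qquad\gamma^*>10^{-4}.$$

*Proof.* After $i\ge1$ ones, the limiting stance is at least $f^{i-1}(0)$. The next term is then at most $x_i^2/2=x_i-x_{i+1}$. Summation gives the tail bound, and hence the claim about finite support. It also gives $\Gamma(1^\infty;s)\le I(s_1)+\frac12$, which proves the upper bound.

For the lower bound, note the telescoping identity
$$\sum_{k\ge0}I(f^k(v))=\tfrac12-v\qquad(|v|\le\tfrac12).\tag{9}$$
Take $s=(-0.1,\,0.305,\,0,0,\dots)$. By (7), the first two terms of $\Gamma(1^\infty;s)$ sum to $0.19548\ldots$, and those of $\Gamma(1^\infty;-s)$ sum to $0.19567\ldots$. In both cases the remaining terms sum to $\frac12-\frac{25}{128}$, and $\frac{25}{128}=0.1953125$.

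In $\Gamma(01^\infty;\pm s)$, Blake's term is at least $\frac18$. The later terms sum to $\frac12-f(-\frac18)=\frac12-\frac9{128}$. Thus all four exponents exceed $\frac12+10^{-4}$. ∎

**Theorem 9.** *Let $\sigma\to0$, and let $N\ge3$ depend on $\sigma$.*

*(a) If $\limsup\sigma^2\log N<\gamma^*$, then $R_N^*\sim L_N$, and $G(N,\sigma)/N$ stays between two positive constants.*

*(b) Uniformly in $N$, we have $G(N,\sigma)\le e^{(\gamma^*+o(1))/\sigma^2}$.*

*(c) If $\liminf\sigma^2\log N>\gamma^*$, then $R_N^*/L_N\to\infty$.*

**Theorem 10.** *The largest gains from social teaching satisfy*
$$\lim_{N\to\infty}\frac1N\sup_{\sigma>0}G(N,\sigma)=\frac{1+\sqrt{2\gamma^*}}{w},\qquad\lim_{\sigma\to0}\sigma^2\log\sup_{N\ge3}G(N,\sigma)=\gamma^*.$$

Both theorems are proved in the appendix.

## VII. Conclusion

In the Gaussian model, with the prior and costs fixed, incorrect beliefs can reduce the last agent's risk by a factor linear in the number of agents, and by no more. For fixed $N\ge3$ and vanishing noise, two oppositely biased advisers make the whole chain as useful to her as a chain that never errs. Open-minded advisers cannot do this.

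These conclusions are asymptotic. They do not conflict with the two-agent results or the unit-variance computations of [1]. The exponent margin in our explicit example is small, and we make no claim that polarization helps at moderate signal-to-noise ratios. We have not evaluated $\gamma^*$ beyond the bounds of Lemma 8, nor located the noise level at which polarization first becomes useful.

## Appendix: Herd Estimates and Proofs for Many Agents

Throughout the appendix, put
$$z_n=\frac{u_n-1/2}{\sigma},\qquad\psi=-\log\Phi,\qquad\mu=\frac\Phi\phi.$$
Then $a(u_n)=\Phi(z_n)$, the function $\psi$ is decreasing and convex, and $\psi'=-1/\mu$. Equation (1) becomes
$$z_{n+1}-z_n=\sigma\big[\psi(z_n)-\psi(z_n+1/\sigma)\big].\tag{10}$$

*Proof of Lemma 3.* Let $m_n=\mu(z_n)/\sigma$. We have $\ell_n=Q(z_n+1/\sigma)$ and $\phi(z_n+1/\sigma)=\rho_n\phi(z_n)$. Lemma 2 gives $W_n\sim\rho_n\Phi(z_n)$. Together with (2), this yields, uniformly in $n$,
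$$W_n/\ell_n\sim\mu(z_n)\,\eta(z_n+1/\sigma)\sim m_n\big(\tfrac12+u_n\big).\tag{11}$$
For fixed $n$, (2) gives $m_n\to1/x_n$. This proves (a).

To estimate $m_n$ in general, set $\lambda=\mu'\psi$. The function $\mu(z)=\int_0^\infty e^{zt-t^2/2}\,dt$ is log-convex, so
$$(1/\mu')'=-\mu''/(\mu')^2\le-1/\mu=\psi'.$$
Both $1/\mu'$ and $\psi$ vanish at $+\infty$, and hence $\lambda\le1$. As $z\to-\infty$, we have $\mu'\sim z^{-2}$ and $\psi\sim z^2/2$. As $z\to+\infty$, we have $\mu'\sim z/\phi$ and $\psi\sim\phi/z$. Thus $\lambda$ has a positive infimum, and $\lambda(+\infty)=1$.

By (10) and the mean value theorem, for some $\xi_k\in(z_k,z_{k+1})$,
$$m_{k+1}-m_k=\lambda(\xi_k)\,\frac{\psi(z_k)-\psi(z_k+1/\sigma)}{\psi(\xi_k)}.$$
We have $\psi(z_k+1/\sigma)/\psi(z_k)\le2\ell_k/(1-a(u_k))$. This tends to zero uniformly in $k$, directly for $k=1$ and by (3) for $k\ge2$. Convexity and (10) give
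$$\psi(z_k)(1-1/m_k)\le\psi(\xi_k)\le\psi(z_k).$$
Since $m_k\ge m_1\to2$, we conclude that
$$(1-o(1))\lambda(\xi_k)\le m_{k+1}-m_k\le\frac1{1-1/m_k}.$$
The lower bound gives $m_k\ge c'k$ for an absolute $c'>0$. The upper bound then gives $m_n\le n+O(\log n)$. If $\sigma n\to\infty$, then for each $\varepsilon>0$ we have $z_k\to\infty$ uniformly in $k\ge\varepsilon n$. Hence $m_n\sim n$ in that case.

Finally, $\sigma^2\log\mu(z)=\frac12\sigma^2z_+^2+o(1)$ uniformly for $z\ge-1/(2\sigma)$. Therefore
$$\tfrac12\big(u_n-\tfrac12\big)_+^2=\sigma^2\log n+o(1).$$
When $n\to\infty$, we also have $\liminf u_n\ge\frac12$, because $u_n\ge u_k\to\frac12-x_k$ for each fixed $k$. This proves the formula for $u_n$, and (11) completes (b). ∎

From now on, $A\lesssim B$ means $A\le Be^{o(1/\sigma^2)}$.

**Lemma 11.** *Fix a finitely supported sequence $\bar s$ with $\gamma(\bar s)\ge0$, and put $\beta=\min\{I(\bar s_1),\frac18\}$. Let $\sigma\to0$ and $N\to\infty$ with $\sigma^2\log N\le\frac14$. Suppose that $s_n=\bar s_n+O(\sigma^2)$ uniformly in $n<N$, and let $s_N$ be arbitrary. Then, for $h\in\{1^\infty,01^\infty\}$,*
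$$\mathbb P_0(h_1\cdots h_N)\lesssim\rho_Ne^{-(\Gamma(h;\bar s)-1/2)/\sigma^2}.\tag{12}$$
*The length-$N$ histories ending in 1, other than $1^N$, $01^{N-1}$, and $0^{N-1}1$, have total $\mathbb P_0$-probability $\lesssim\rho_Ne^{-\beta/\sigma^2}$.*

*Proof.* Lemma 3(b) shows that $\rho_n\lesssim\rho_{N+1}\le\rho_N$ for $n\ge N/25$. It also shows that $\rho_N\ge e^{-5/(4\sigma^2)}$ for small $\sigma$.

*Initial herds.* Fix $K\ge2$ beyond the support of $\bar s$. For $K<n<N$ we have $s_n\le u_2$, so by (P2) the updated stance of agent $n$ is at most $u_{n+1}$. By (1), $a(u_n)\le\rho_{n+1}/\rho_n$. Thus, uniformly for $K\le k<N$,
$$\mathbb P_0(h_1\cdots h_k)\le\mathbb P_0(h_1\cdots h_K)\frac{\rho_{k+2}}{\rho_{K+2}}\lesssim\rho_k\,e^{-(\Gamma(h;\bar s)-1/2-x_{K-1})/\sigma^2},\tag{13}$$
where we used (4) and Lemma 8. Taking $k=N-1$, with $K$ arbitrarily large, proves (12). Since $\Gamma(1^\infty;\bar s)\ge\frac12$, (13) also gives $\mathbb P_0(1^k)\lesssim\rho_N$ for $N/25\le k<N$.

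Define
$$S=\sum_{n=2}^N\rho_n,\qquad T=\sum_{k=1}^{N-1}\mathbb P_0(1^k).$$
For a fixed $K$ with $x_K<\frac18$, we have $S\le K\rho_2+N\rho_K\lesssim e^{-1/(8\sigma^2)}$. By (13), $T\lesssim Ka(s_1)+Se^{x_{K-1}/\sigma^2}$ for every large fixed $K$. Hence $T\lesssim e^{-\beta/\sigma^2}$.

*Blocks.* Call a string $0^i1^j$ with $i,j\ge1$ a block. By (P1) and monotonicity of $F$, its conditional probability under $H=0$, given any past and any initial stances, is at most
$$W_j(-u_i)\le e^{-(u_i+F^j(-u_i))/\sigma^2}\le\rho_i\rho_j.$$
For $i=j=1$, the middle expression equals $\rho_2$, and we use that bound instead. As $\rho_1=1$, these bounds sum over $i,j\le N$ to at most $\rho_2+2S+S^2\le4S$.

Every history ending in 1, except $1^N$, consists uniquely of $1^k$ with $0\le k<N$, followed by $r\ge1$ blocks. Those with $r>12$ have total probability at most
$$(1+T)\sum_{r>12}(4S)^r\lesssim e^{-13/(8\sigma^2)}\lesssim\rho_Ne^{-1/(8\sigma^2)}.$$

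If $r\le12$, some run has length at least $N/25$. Fix $r$ and the index of such a run, for which there are boundedly many choices. The lengths of the other runs determine the history, so we sum over them.

- If the long run is the initial $1^k$, the sum is $\lesssim\rho_N(4S)^r$.
- If it lies in a block, the sum is $\lesssim\rho_N(1+T)(1+S)(4S)^{r-1}$. The factor $1+T$ separates $k=0$ from $k\ge1$. The factor $1+S$ separates length 1 from length at least 2 for the other run of that block.

The only terms with no factor $S$ or $T$ have $r=1$, $k=0$, and a run of length 1. They correspond to $01^{N-1}$ and $0^{N-1}1$, which were excluded. ∎

**Lemma 12.** *Correct beliefs satisfy the following.*

*(a) $R_N^{\rm true}\ge wW_N$ always, and $R_N^{\rm true}\le e^2\rho_{N+1}$ if $\sigma\le1$.*

*(b) If $\sigma\to0$ and $N\to\infty$ with $\sigma^2\log N\le\frac14$, then $R_N^{\rm true}\sim W_N$.*

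*Proof.* (a) One of $\pm\sigma^2\theta$ is nonnegative, so one of the two wrong herds has probability at least $W_N$.

For the upper bound, introduce an agent 0 who makes a constant decision, so that $R_0^{\rm true}\le1\le e^2\rho_1$. Agent $n$ could use stance $v$ when her predecessor chose 1 and $-v$ otherwise. With correct beliefs her actual rule is Bayes optimal, so
$$R_n^{\rm true}\le R_{n-1}^{\rm true}\,a(v)+a(-v).$$
Take $v=u_n-2\sigma^2$, and put $\Lambda=(Y_n-\frac12+u_n)/\sigma^2$. If $R_{n-1}^{\rm true}\le e^2\rho_n=e^{-v/\sigma^2}$, a change of measure gives
$$R_n^{\rm true}\le e^2\rho_n\,\mathbb E_0\min\{1,e^{\Lambda-2}\}.$$

The density $p$ of $\Lambda$ under $H=0$ satisfies $p(y)/p(0)=e^{y(u_n-1/2)-\sigma^2y^2/2}$. This ratio is at most $e^{-y/2}$ for $y<0$ and at least $e^{-y}$ for $0\le y\le1$. Therefore
$$\mathbb E_0\min\{1,e^{\Lambda-2}\}-\mathbb P_0(\Lambda>0)\le p(0)\big[2e^{-2}-(1-e^{-1})^2\big]<0.$$
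Thus $R_n^{\rm true}\le e^2\rho_na(u_n)\le e^2\rho_{n+1}$, which completes the induction.

(b) Apply Lemma 11 with $\bar s=0$. By (9), $\Gamma(1^\infty;0)=\frac12$ and $\Gamma(01^\infty;0)=\frac58$. So all errors other than wrong herds and lone dissent have probability $\lesssim\rho_Ne^{-1/(8\sigma^2)}$, which is $o(W_N)$.

Since $u_N$ is bounded, Lemma 1 gives $\ell_N(\pm\sigma^2\theta)=O(\ell_N)$. This is $o(W_N)$ by Lemma 3(b).

For each fixed $K$ we have $(F^N)'\le(F^K)'$, and the latter tends to $\kappa_K$ uniformly on $|v|\le\sigma^2|\theta|$. As $\kappa_K\to0$, it follows that $F^N(\pm\sigma^2\theta)-F^N(0)=o(\sigma^2)$. Lemma 2 now gives
$$R_N^{\rm true}\sim(w_0e^\theta+w_1e^{-\theta})W_N=W_N.\qquad∎$$

*Proof of Theorem 9.* (a) By Theorem 6 and passage to subsequences, we may assume $N\to\infty$. Choose a finitely supported $\bar s$ with $\gamma(\bar s)>\limsup\sigma^2\log N$. Give the advisers the stances $\bar s_n$, and choose $s_N$ to attain the infimum defining $L_N$ within a factor $1+\sigma$.

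Apply Lemma 11 and its mirror image. We have $\beta\ge\gamma(\bar s)$ by Lemma 8, and $\mathbb P_0(0^{N-1}1)\le\ell_N(-s_N)$. Hence
$$R_N(s)\le(1+\sigma)L_N+\rho_Ne^{-(\gamma(\bar s)-o(1))/\sigma^2}.$$
Lemmas 2 and 3 and Theorem 4 give $\rho_N\lesssim NL_N$, so the last term is $o(L_N)$. Thus $R_N^*\sim L_N$. Finally, $R_N^{\rm true}\sim W_N$ and $w\ell_N\le L_N\le\ell_N$. By Lemma 3(b), $G/N$ stays between two positive constants.

(b) Fix $K\ge3$. For $N\le K$, Theorem 6 shows that $G$ is bounded as $\sigma\to0$. Let $N>K$, take any $s\in\mathbb R^N$, and extend it by zeros. By the definition of $\gamma^*$, after mirroring if necessary, some $h\in\{1^\infty,01^\infty\}$ has
$$\Gamma(h;s)\le\tfrac12+\gamma^*\le\tfrac58.$$
Every argument of $I$ in this sum is therefore at least $-1$. The convergence in Lemma 1 then gives, uniformly in $s$,
$$\mathbb P_0(h_1\cdots h_K)\ge e^{-(1/2+\gamma^*+o(1))/\sigma^2}.$$
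By (P1), each agent $n>K$ continues this history with probability at least $a(u_{n-2})$. The product of these probabilities is $W_{N-2}/W_{K-2}\ge W_N/\rho_{K-1}$. Hence, uniformly in $N>K$ and $s$,
$$R_N(s)\ge wW_N\,e^{-(\gamma^*+x_{K-1}+o(1))/\sigma^2}.$$
Lemmas 2 and 12(a) give $R_N^{\rm true}\le(e^2+o(1))W_N$. Since $K$ is arbitrary, (b) follows.

(c) Here $z_N\to\infty$, so $a(u_N)\to1$. By Theorem 4 and Lemmas 12(a) and 3(b),
$$\frac{R_N^{\rm true}}{L_N}\ge a(u_N)\frac{W_{N-1}}{\ell_{N-1}}\ge(c-o(1))N.$$
Divide by the bound on $G$ in (b). ∎

*Proof of Theorem 10.* For the second limit, the upper bound is Theorem 9(b). The lower bound follows from Theorem 9(a) with $N=\lceil e^{\nu/\sigma^2}\rceil$ and $\nu\uparrow\gamma^*$.

For the first limit, fix $\nu\in(0,\gamma^*)$ and choose $\sigma^2=\nu/\log N$. Then $\sigma N\to\infty$ and $a(u_N)\to1$. Theorems 4 and 9(a), with Lemmas 12(b) and 3(b), give
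$$G\sim\frac{W_N}{L_N}\ge\frac{a(u_N)W_{N-1}}{w\,\ell_{N-1}}\sim\frac{(1+\sqrt{2\nu})N}{w}.$$
Letting $\nu\uparrow\gamma^*$ proves the lower bound.

For the upper bound, let $N\to\infty$ with $\sigma$ varying arbitrarily. By passing to subsequences, it suffices to treat three cases.

*Case 1: $\sigma\to0$ and $\sigma^2\log N\to\nu\le\gamma^*$.* Theorem 4 and Lemmas 12(b) and 3(b) give
$$G\le(1+o(1))\frac{W_N}{w\ell_N}\le(1+o(1))\frac{(1+\sqrt{2\gamma^*})N}{w}.$$

*Case 2: $\sigma\to0$ and $\sigma^2\log N\to\nu\in(\gamma^*,\infty]$.* Theorem 9(b) gives $G=o(N)$.

*Case 3: $1/\sigma\le d$ for some constant $d$.* One of $\pm s_1$ is nonnegative. Considering the corresponding wrong herd and using (P1), we obtain
$$R_N^*\ge w\,Q(d/2)\,W_{N-1}.$$
The right side of (10) is a difference quotient of the convex decreasing function $\psi$, and $z_n\ge-d/2$. Hence there are positive constants $c_1,c_2$, depending only on $d$, such that
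$$c_1\psi(z_n)\le\frac{\psi(z_n)-\psi(z_n+d)}{d}\le z_{n+1}-z_n\le\frac{\phi(z_n)}{\Phi(z_n)}\le c_2\phi(z_n).$$
For the first inequality, note that $\psi(z+d)/\psi(z)$ is continuous, is less than 1, and tends to 0 as $z\to\infty$.

The steps are bounded, and they are $O(1/N)$ once $z_n\ge\sqrt{2\log N}$. So $z_N\le\sqrt{2\log N}+O(1)$, and
$$-\log W_{N-1}=\sum_{n<N}\psi(z_n)\le\frac{z_N-z_1}{c_1}=O\big(\sqrt{\log N}\big).$$
Therefore $G\le1/R_N^*=N^{o(1)}=o(N)$. ∎
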